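# Privacy Limits of Attentive Message Passing in Personalized Cross-Silo Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

FedAMP sends each of its $m$ clients only a weighted combination of models, which is meant to hide the clients from one another. We show how long this protection lasts. Consider mean estimation with negative exponential attention, exact computation, and almost any data and initial models. A client that follows the protocol can determine no other client's mean after $2m-3$ rounds, but can determine all of them, up to order, after $2m$ rounds. This holds in every dimension and for every sequence of positive step sizes. We extend both bounds to a class of polynomial losses, obtaining a threshold of $\Theta(md)$ rounds for full-rank least squares in dimension $d$. For $d\ge2$, bounded models and gradients, and small step sizes, we also show that no attention-inducing function hides the models from a client that chooses its uploads. Our results concern the information in the messages, not the cost of extracting it.

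## 1 Introduction

Cross-silo federated learning lets organizations train models together without pooling their data. The participants may be competitors, so what they learn about each other matters even when the server is trusted.

FedAMP (Huang et al. 2021) handles non-IID data by giving each client its own combination of all models, with larger weights on similar models. Its authors prove convergence and also make a privacy claim: because a client receives only a convex combination, it cannot infer the models or data of the others.

There is a good reason to expect this. Suppose that at least three hospitals estimate their local means and the server uses equal weights. However long training runs, one hospital learns only sums over the others. FedAMP treats clients just as symmetrically, and it does not even disclose the weights.

In this paper, we show that attention removes this protection almost as fast as dimension counting allows. In mean estimation, the other clients hold $2(m-1)$ unknown vectors, namely their means and initial models. Each round delivers one vector. For negative exponential attention, exact computation and almost every instance, we prove that no other client's mean is determined after $2m-3$ rounds and that all are determined, up to order, after $2m$ rounds. The observer needs no collusion and never deviates from the protocol.

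The main difficulty is global uniqueness. The weights depend on the unknown models, which in turn depend on all earlier weights, and the observer has no input to choose. We use Ax's theorem on exponentials to treat the weights as free variables. This lets us analyze FedAMP as if the server forwarded one client's model at a time, and it applies to a class of polynomial losses. Furthermore, under boundedness and small-step conditions and for $d\geq2$, we show that changing the attention function does not stop a client that chooses its uploads.

## 2 Related Works

Our work is related to reconstruction attacks, leakage in decentralized learning, and identifiability of nonlinear systems.

Gradient inversion recovers data from an individual update (Zhu, Liu, and Han 2019). Attacks on aggregates exploit changing participation (Lam et al. 2021), a dishonest server (Pasquini, Francati, and Ateniese 2022), or the model architecture (Shrikanth et al. 2026). Our main theorem needs none of these.

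The closest work is that of El Mrini, Cyffers, and Bellet (2024). They show that an honest-but-curious node can reconstruct distant nodes in gossip protocols by collecting linear equations over time. Their attacker knows the mixing matrix, and their attack on gradient descent models each gradient as a constant plus noise. Yu et al. (2026b) use lattice methods against neighborhood aggregation with rational weights. Yu et al. (2026a) prove leakage lower bounds for order-based and robust aggregates. In our setting, the protocol is symmetric in the clients, the weights are unknown functions of the secrets, and the gradients change in every round.

Generic observation functions (Takens 1981; Aeyels 1981) and generic experiments (Sontag 2002) identify a system from about twice as many scalar measurements as it has unknowns. These results do not apply to one prescribed system without inputs. For mean estimation in FedAMP, we need only $2d$ more scalars than unknowns.

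Our main tool is due to Ax (1971), and its use to construct derivations is familiar from the theory of exponential fields (Kirby 2010). To our knowledge, no earlier result gives a reconstruction threshold for attentive aggregation.

## 3 Client Inference Problem

In this section, we describe the protocol, the secrets and the information available to a client.

Consider clients $C_0,\dots,C_n$, where $n=m-1\ge1$. We call $C_0$ the *observer*. Given $\lambda>0$ and step sizes $\alpha_k>0$, put $\tau_k=\alpha_k/\lambda$. Following Eqs. (5) and (6) of Huang et al. (2021), round $k+1$ computes

$$u_i^{k+1}=w_i^k+\alpha_{k+1}\sum_{j\ne i}A'(\|w_i^k-w_j^k\|^2)(w_j^k-w_i^k),\tag{1}$$

$$w_i^{k+1}=\arg\min_{w\in\mathbb R^d}\ F_i(w)+\frac{\|w-u_i^{k+1}\|^2}{2\tau_{k+1}}.\tag{2}$$

Except in Section 5, we use their choice $A(t)=1-e^{-t/\sigma}$, where $\sigma>0$, and losses of the form

$$F_i(w)=Q_0(w)+\sum_{b=1}^s h_{i,b}Q_b(w)-\langle y_i,w\rangle.\tag{3}$$

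Here the $Q_b$ are polynomials and $h_i$ lies in a connected open set $\mathcal H\subseteq\mathbb R^s$. We allow $s=0$. FedAMP initializes randomly on the clients, so we also treat $x_i=w_i^0$ as private. The *secret* of $C_i$ is

$$\theta_i=(x_i,y_i,h_i)\in\Theta:=\mathbb R^d\times\mathbb R^d\times\mathcal H.$$

The polynomials, $\mathcal H$, $m$ and all hyperparameters are public.

**Definition 1.** The *view* of the observer after $K$ rounds is $(\theta_0,u_0^1,\dots,u_0^K)$. Two instances $\theta,\theta'\in\Theta^m$ are *$K$-indistinguishable* if they give the same view.

Permuting $C_1,\dots,C_n$ preserves the view, so recovery is possible only up to order.

By *solo training* we mean Eq. (2) with $u_i^{k+1}=w_i^k$. The following assumption specifies how many solo iterates locally determine one secret.

**Assumption 1.**

(a) For every secret and every $k$, the function $\tau_kF_i(w)+\|w\|^2/2$ is strongly convex.

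(b) There is an integer $r$ such that, for every set $S$ of $r$ nonnegative integers, the solo-training map $\theta_i\mapsto(w_i^k)_{k\in S}$ has an injective derivative at some point of $\Theta$.

Part (b) implies that different pairs $(y_i,h_i)$ give different functions $\nabla F_i$. The assumption covers two standard tasks.

**Proposition 1.** *If $s=0$ and Assumption 1(a) holds, then Assumption 1(b) holds with $r=2$. This includes mean estimation, $F_i(w)=\frac12\|w\|^2-\langle y_i,w\rangle$. For least squares, $F_i(w)=\frac12w^\top H_iw-\langle y_i,w\rangle$ with a secret positive definite matrix $H_i$, Assumption 1 holds with $s=d(d+1)/2$ and $r=d+2$.*

The proof is in Appendix D.

## 4 Privacy Analysis of FedAMP

In this section, we first give a period during which the losses cannot be identified. Then, we show how soon it ends. Last, we explain the role of attention.

Throughout, $\lambda$, $\sigma$ and the step sizes are arbitrary but fixed. "Almost every" refers to Lebesgue measure on $\Theta^m$, so the conclusions hold with probability one whenever the secrets have a joint density.

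### 4.1 The Reconstruction Threshold

**Theorem 1.** *Under Assumption 1, suppose $Kd<(m-1)(2d+s)$. For almost every $\theta$ and every $j\ge1$, the instances that are $K$-indistinguishable from $\theta$ give uncountably many different losses $F_j$.*

Theorem 1 confirms a weak form of the privacy claim for short runs. It excludes exact identification, though not partial leakage. The proof is in Appendix B.

Next, we state our main result.

**Theorem 2.** *Under Assumption 1, put $N=(m-1)r$. For almost every $\theta$, the following hold for every $\theta'\in\Theta^m$ that is $K$-indistinguishable from $\theta$.*

1. *If $K\ge N+1$, the two instances have the same models $w_1^N,\dots,w_n^N$ up to order.*
2. *If $K\ge mr$, then after one permutation of $C_1,\dots,C_n$, they have the same losses and the same models $w_j^k$ for all $k\ge N$.*

The proof is in Appendix C. Together with Proposition 1, the theorems give the following bounds for almost every instance.

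| Task | No other client's loss is determined | All losses are determined up to order |
|---|---|---|
| Mean estimation | $K\le 2m-3$ | $K\ge2m$ |
| Full-rank least squares | $K<(m-1)(d+5)/2$ | $K\ge m(d+2)$ |

Thus, for mean estimation, Theorem 1 can be extended by at most two rounds, whatever the hyperparameters. The observer learns the local means, which are the raw data when each client has one sample. For least squares, it learns the sufficient statistics $(H_j,y_j)$.

Identification is also stable under small errors.

**Corollary 1.** *Under Assumption 1, for almost every $\theta$ and every compact $\mathcal K\subset\Theta^m$, there is a constant $c$ with the following property. If the view of $\theta'\in\mathcal K$ after $mr$ rounds is within $\varepsilon$ of that of $\theta$, then their loss coefficients are within $c\varepsilon$, up to order.*

The constant depends on the instance, and we do not bound it.

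### 4.2 Why Attention Leaks

Suppose that $A'$ is replaced by a constant in mean estimation. Summing Eqs. (1) and (2) over $j\ge1$ gives a closed recursion for $w_0^k$ and $\sum_{j\ge1}w_j^k$. The view then depends on the other clients only through $\sum_{j\ge1}x_j$ and $\sum_{j\ge1}y_j$. For $m\ge3$, no other client's mean is ever determined.

With negative exponential attention, the secrets and all the weights are algebraically independent functions of $\theta$. A determinant that is nonzero for *some* artificial choice of weights is therefore nonzero almost everywhere for the true weights. We choose artificial weights that connect the observer to one client per round. This gives local identification.

For global identification, we consider two families of instances with the same views. We show that their pairwise squared distances span the same rational vector space modulo constants. This lets us separate the last message into its $n$ summands and match them client by client.

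## 5 Other Attention-Inducing Functions

In this section, we allow arbitrary differentiable losses and an observer that chooses its uploads.

Following Huang et al. (2021), a continuous function $A$ on $[0,\infty)$ is *attention-inducing* if it is nonlinear, increasing and concave, satisfies $A(0)=0$, and has a continuous derivative on $(0,\infty)$ with a finite limit $A'(0)$ at zero.

**Theorem 3.** *Fix an attention-inducing $A$, $m,d\ge2$ and $\lambda,R,\varepsilon>0$. There exist $z_1,\dots,z_L\in\mathbb R^d$ and $\bar\alpha,\eta>0$ with the following property. Suppose the observer uploads $z_1,\dots,z_L$ in place of $w_0^k,\dots,w_0^{k+L-1}$. Suppose also that $\alpha_{k+1},\dots,\alpha_{k+L}\le\bar\alpha$ and*

$$\|w_j^l\|\le R,\qquad\|\nabla F_j(w_j^l)\|\le R\qquad(j\ge1,\ k\le l<k+L).$$

*Then the replies determine $w_1^k,\dots,w_n^k$ to within $\varepsilon$, up to order, even if each reply $u_0^l$ has an error of norm at most $\eta\alpha_l$.*

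Theorem 3 needs no genericity and no knowledge of the losses. Both schedules in the convergence theorems of FedAMP meet its step-size condition: $\alpha_k=\lambda/\sqrt K$ for large $K$, and square-summable steps in late rounds. The proof, in Appendix E, gives no bound on $L$.

## 6 Conclusions

In this paper, we determine to within two rounds how long FedAMP with negative exponential attention keeps generic local means unidentifiable from exact messages. For full-rank least squares, we determine this period up to a constant factor. Our passive result does not provide an efficient algorithm, and it does not cover shared initialization or non-polynomial losses. It does show that mixing models by attention cannot by itself justify a general guarantee of privacy between clients.

## Appendix A: Attention Weights as Free Variables

### A.1 Notation and Tools

Substituting $w=\sqrt\sigma\,\tilde w$ and dividing the losses by $\sigma$ preserves Eq. (3) and Assumption 1. With $\gamma_k=\alpha_k/\sigma$, the protocol becomes

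$$u_i^{k+1}=w_i^k+\gamma_{k+1}\sum_{j\ne i}E_{ij}^k(w_j^k-w_i^k),\qquad w_i^{k+1}+\tau_{k+1}\nabla F_i(w_i^{k+1})=u_i^{k+1},\tag{4}$$

where $E_{ij}^k=\exp(f_{ij}^k)$ and $f_{ij}^k=-\|w_i^k-w_j^k\|^2$. By Assumption 1(a), the map $u_i^k\mapsto w_i^k$ is a diffeomorphism of $\mathbb R^d$, jointly analytic in its argument and the secret. Its derivative is

$$M_i^k=(I+\tau_k\nabla^2F_i(w_i^k))^{-1}\succ0.$$

An *edge* $e=(k,ij)$ consists of a *level* $k$ and an unordered pair of clients. We write $E_e$ for its weight and $f_e$ for its exponent. Put $p=\dim\Theta^m$ and

$$a_j^k=w_j^k-w_0^k,\qquad v^k=\sum_{j=1}^nE_{0j}^ka_j^k,\qquad\Phi_T(\theta)=(\theta_0,v^0,\dots,v^T).$$

Since $u_0^{k+1}=w_0^k+\gamma_{k+1}v^k$, the view after $T+1$ rounds and $\Phi_T$ are analytic functions of each other. Let $I_T$ consist of all edges of level below $T$, together with the edges $(T,0j)$.

We also consider the *free system*, in which the weights in Eq. (4) are independent real variables. Setting $E=0$ gives solo training. Call a function of $\theta$ and finitely many free weights *algebraic* if it is analytic and algebraic over $\mathbb R(\theta,E)$.

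A solution of a square polynomial system with nonzero Jacobian is algebraic over the field of coefficients. Hence all models are algebraic over $\mathbb R(\theta,E)$, both in the free system and with the true weights $E(\theta)$.

We repeatedly use that a nonzero analytic function on a connected open set is nonzero almost everywhere. We also use the following case of Theorem 3 of Ax (1971).

**Ax's theorem.** *Let $g_1,\dots,g_\ell$ be real analytic on a connected open subset of $\mathbb R^p$ and linearly independent over $\mathbb Q$ modulo constants. Then*

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(g_1,\dots,g_\ell,e^{g_1},\dots,e^{g_\ell})\ge\ell+\operatorname{rank}(\partial g/\partial\theta),$$

*where the rank is the generic rank.*

Rational spans are countable, so we can append suitable real multiples of the $p$ coordinates to the $g_i$ and keep independence. The Jacobian then has rank $p$. Applying the theorem and discarding the $p$ added exponentials gives

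$$\operatorname{trdeg}_{\mathbb R}\mathbb R(\theta,g,e^g)\ge p+\ell.\tag{5}$$

### A.2 The Transfer Lemma

**Lemma 1.** *The true exponents $f_e(\theta)$ are linearly independent over $\mathbb Q$ modulo constants. If $g(\theta,E)$ is algebraic and not identically zero, then $g(\theta,E(\theta))\ne0$ for almost every $\theta$.*

*Proof.* First, independence of the exponents below level $k$ implies the second statement for functions of the weights below level $k$. Indeed, these exponents are algebraic over the field generated by $\theta$ and these weights. By Eq. (5), those generators are algebraically independent. A nonzero algebraic $g$ satisfies $\sum_lP_l(\theta,E)g^l=0$ with polynomial coefficients and $P_0\ne0$. If $g(\theta,E(\theta))$ vanished identically, so would $P_0(\theta,E(\theta))$, which is impossible.

We now prove independence by induction on the level. At level zero, the quadratic forms $\|x_i-x_j\|^2$ are independent. Let $k\ge1$, and suppose that $\sum_{i<j}c_{ij}f_{ij}^k$ equals a combination of lower exponents plus a constant. By the first paragraph, this identity holds in the free system, where the lower exponents do not depend on weights of level $k-1$.

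Put $c_{ji}=c_{ij}$ and $\zeta_i=\sum_{l\ne i}c_{il}(w_i^k-w_l^k)$. Differentiating in $E_{ij}^{k-1}$ at $E=0$ gives

$$\langle M_i^k\zeta_i-M_j^k\zeta_j,\ w_j^{k-1}-w_i^{k-1}\rangle=0.$$

In solo training with $h_i$ fixed, the pair $(w_i^{k-1},w_i^k)$ can be prescribed arbitrarily: solve Eq. (4) for $y_i$, and then run backwards to $x_i$. The vectors $M_i^k\zeta_i$ depend only on $h$ and the level-$k$ models. They must therefore all equal one vector $\zeta$.

Since $0=\sum_i\zeta_i=\sum_i(M_i^k)^{-1}\zeta$, positive definiteness gives $\zeta=0$. Thus every $\zeta_i$ vanishes for arbitrary level-$k$ models, and all $c_{ij}$ are zero. ∎

### A.3 Changes of the Weights Are Visible

Fix $T$ and a constant vector $\kappa\in\mathbb R^{I_T}$. At any point $(\theta,E)$, define a *linearized system* with unknowns $(\delta\theta,t)$. Its variations are obtained by differentiating Eq. (4) and the definitions of $f_e$ and $v^k$, using the rule

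$$\delta E_e=E_e(\delta f_e+t\kappa_e).\tag{6}$$

This determines all variations level by level, and gives

$$\delta\Phi_T=J\,\delta\theta+tB\kappa.$$

The coefficients are rational expressions in $(\theta,E,w)$ with nowhere vanishing denominators, so they are algebraic. At the true weights, $J$ is the Jacobian of $\Phi_T$.

**Lemma 2.** *Let $T\ge N=nr$. For almost every $\theta$, every solution at the true weights with $\delta\theta_0=0$ satisfies the following.*

*(a) If $t=0$ and $\delta v^k=0$ for all $k<N$, then $\delta\theta=0$.*

*(b) If $\kappa\ne0$ and $\delta v^k=0$ for all $k\le T$, then $t=0$.*

*(c) Suppose $\kappa$ is nonzero on an edge of level below $T$. If $\delta v^k=0$ for all $k<T$ and $\delta f_e=0$ for all $e\in I_T$, then $t=0$.*

*Proof.* In each case it suffices to find one point of the free system at which the equations have only the solution $(\delta\theta,t)=0$. We then apply Lemma 1 to a nonzero maximal minor.

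To *route* level $l$ to client $j$, set $E_{0j}^l=\varepsilon$. Each level is routed at most once, and all unspecified weights are zero. Divide each routed equation $\delta v^l=0$ by $\varepsilon$ and let $\varepsilon\to0$. Full column rank of the limit implies full column rank for small $\varepsilon\ne0$. In the limit all clients train solo, $\delta w_0^l=0$, and the routed equation is

$$\delta w_j^l-2\langle a_j^l,\delta w_j^l\rangle a_j^l+t\kappa_{0j}^la_j^l=0.\tag{7}$$

**Part (a).** Route disjoint $r$-element sets $S_1,\dots,S_n\subseteq\{0,\dots,N-1\}$ to the respective clients. Call client $j$ *good* if the derivative in Assumption 1(b) is injective at $\theta_j$ for $S_j$, and $\|a_j^l\|^2\ne1/2$ for all $l\in S_j$. For every $\theta_0$, almost every $\theta_j$ makes client $j$ good.

If $t=0$ and client $j$ is good, Eq. (7) gives $\delta w_j^l=0$ on $S_j$, and hence $\delta\theta_j=0$. This proves (a). Below we use other disjoint $r$-element sets, always with all clients good, so it remains only to force $t=0$.

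**Case 1: $\kappa_{0j}^k\ne0$ for some $j$, where $k\le T$ in (b) and $k<T$ in (c).**

For (c), choose the sets inside $\{0,\dots,T-1\}$ with $k\in S_j$, and take $a_j^k\ne0$. The equation $\delta f_{0j}^k=0$ gives $\langle a_j^k,\delta w_j^k\rangle=0$. The inner product of Eq. (7) at level $k$ with $a_j^k$ now gives $t=0$.

For (b), choose the sets inside $\{0,\dots,T\}\setminus\{k\}$ and also route $k$ to $j$. Fix $\theta_j$ with an injective derivative for $S_j$. Choose $\theta_0$ such that

$$\|a_j^k\|^2=1/2,\qquad\|a_j^l\|>1\quad(l\in S_j),\tag{8}$$

and then choose the remaining clients to be good. The inner product of Eq. (7) at level $k$ with $a_j^k$ gives $t\kappa_{0j}^k/2=0$.

To see that Eq. (8) is attainable, fix $h_0$. Suppose two solo iterates $w_0^b,w_0^c$, with $b<c$, have norm at most $R$. Proximal steps do not increase the loss, so for $z=(R+1)y_0/\|y_0\|$,

$$-R\|y_0\|-O(1)\le F_0(w_0^c)\le F_0(z)+\frac{\|z-w_0^b\|^2}{2\tau_{b+1}}\le-(R+1)\|y_0\|+O(1).$$

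The constants do not depend on $x_0$ or $y_0$, so $\|y_0\|$ is bounded. Now let $\|y_0\|\to\infty$ and adjust $x_0$ to hold $w_0^k$ at a point at distance $1/\sqrt2$ from $w_j^k$. Every other iterate of the observer tends to infinity, which gives Eq. (8).

**Case 2: Case 1 does not apply.**

Then $\kappa_e\ne0$ for some $e=(k,ij)$ with $i,j\ge1$ and $k<T$. In particular, $n\ge2$ and $T\ge2r$. Choose $S_i$ and an extra level $l$ as follows.

- If $k\ge r-1$, take $S_i=\{0,\dots,r-1\}$ and $l=T$.
- Otherwise, take $S_i=\{T-r,\dots,T-1\}$ and $l=0$.

For (b), also route $l$ to $i$. In both (b) and (c), there remain $T-r\ge(n-1)r$ usable levels for the other clients.

Set $E_e=\varepsilon$ as well, and substitute $t=t'/\varepsilon$ before taking the limit. The routed edges have $\kappa=0$, so the limit exists and the last term of Eq. (7) is absent. The only new effect is the term

$$t'\kappa_e\gamma_{k+1}(w_j^k-w_i^k)$$

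in $\delta u_i^{k+1}$, and its negative in $\delta u_j^{k+1}$. Take $w_i^k\ne w_j^k$. As before, $\delta w_i$ vanishes on $S_i$.

In the first choice, the new term acts after $S_i$, so $\delta\theta_i=0$. The term then passes through invertible matrices, giving $\delta w_i^T=t'z$ with $z\ne0$.

In the second choice, the term acts before $S_i$. Its effect on $S_i$ equals that of adding $t'z$ to $\delta x_i$, for some $z\ne0$. Injectivity gives $\delta w_i^0=\delta x_i=-t'z$.

In either choice, $\delta w_i^l=\pm t'z$, where $z$ does not depend on $\theta_0$. For almost every $\theta$, we have $\langle a_i^l,z\rangle\ne0$ and $\|a_i^l\|^2\ne1/2$. The extra routed equation in (b), or $\delta f_{0i}^l=0$ in (c), now gives $t'=0$. ∎

## Appendix B: Proof of Theorem 1

Replacing $K$ by $\max(K,n)$ preserves the hypothesis and only enlarges the view. So assume $K\ge n$. Since $Kd<n(2d+s)$, the Jacobian of $\Phi_{K-1}$ has a nontrivial kernel everywhere.

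Route level $j-1$ to client $j$, as in Lemma 2, and take $t=0$. If $\delta y_j=\delta h_j=0$, Eq. (7) generically gives $\delta w_j^{j-1}=0$, and hence $\delta x_j=0$. By Lemma 1, for almost every $\theta$, each nonzero kernel vector therefore changes some $(y_j,h_j)$ with $j\ge1$.

It follows that, for some $j\ge1$, the generic rank of $(\Phi_{K-1},y_j,h_j)$ exceeds that of $\Phi_{K-1}$. By symmetry, this holds for every $j\ge1$. Near almost every $\theta$, all these ranks equal their generic values. By the constant rank theorem, the fiber of $\Phi_{K-1}$ is locally a manifold along which each $(y_j,h_j)$ has a nonzero derivative. Each therefore takes uncountably many values. ∎

## Appendix C: Proof of Theorem 2

### C.1 Analytic Families with the Same View

**Lemma 3.** *Let $T_*\ge N$, let $\Omega\subseteq\Theta^m$ be nonempty, open and connected, and let $\psi:\Omega\to\Theta^m$ be analytic with $\Phi_{T_*}\circ\psi=\Phi_{T_*}$. After one fixed permutation of $C_1,\dots,C_n$, the instances $\theta$ and $\psi(\theta)$ have the same models at levels $N,\dots,T_*$. If $T_*\ge N+r-1$, they also have the same losses.*

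*Proof.* Primes denote quantities evaluated at $\theta'=\psi(\theta)$. By analyticity, we may shrink $\Omega$. By Lemma 2(a), we may thus assume that $\Phi_{N-1}$ has rank $p$ on $\Omega$. The chain rule $J=J'\,\partial\psi$ shows that $\psi$ is a local diffeomorphism and that $J'$ has full column rank. In particular, Lemma 2 applies at $\theta'$ for almost every $\theta\in\Omega$.

**Step 1: derivations with prescribed action.** Fix $T$ with $N\le T\le T_*$. Let $\mathbb L$ be the field of meromorphic functions on $\Omega$ generated over $\mathbb R$ by the secrets, the models up to level $T$, and the weights in $I_T$, all for both instances.

Let $V$ and $V'$ be the rational spans, modulo constants, of $(f_e)_{e\in I_T}$ and $(f'_e)_{e\in I_T}$. Put $U=V+V'$. For an $\mathbb R$-linear derivation $D$ of $\mathbb L$, define

$$\chi_D(f_e)=\frac{DE_e}{E_e}-Df_e,\qquad\chi_D(f'_e)=\frac{DE'_e}{E'_e}-Df'_e.$$

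If an integer combination of exponents is constant, so is the corresponding product of weights. Hence $\chi_D$ extends to a $\mathbb Q$-linear map $U\to\mathbb L$.

Applying $D$ to the protocol gives exactly the linearized system, with $t=1$, $\kappa_e=\chi_D(f_e)$ and $\kappa'_e=\chi_D(f'_e)$. Equality of the views yields

$$J\,D\theta+B\kappa=J'\,D\theta'+B'\kappa'.\tag{9}$$

Consider the $\mathbb L$-linear map

$$D\longmapsto(D\theta,\chi_D)\in\mathbb L^p\oplus\operatorname{Hom}_{\mathbb Q}(U,\mathbb L).$$

It is injective. Indeed, if both components vanish, Eq. (9) gives $D\theta'=0$, and the linearized system shows that $D$ kills every generator.

The space of derivations has dimension $\operatorname{trdeg}_{\mathbb R}\mathbb L$. By Eq. (5), applied to a basis of $U$ chosen among the exponents, this is at least $p+\dim U$. The map is therefore bijective. In particular, *every linear map $\chi:U\to\mathbb Q$ equals $\chi_D$ for some $D$ with $D\theta=0$.*

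**Step 2: $V=V'$.** Let $\chi:U\to\mathbb Q$ vanish on $V'$, and take $D$ as in Step 1. The vector $\kappa$ is constant, and Eq. (9) becomes

$$B\kappa=J'D\theta'=J(\partial\psi)^{-1}D\theta'.$$

At almost every point of $\Omega$, this gives a solution of $\delta\Phi_T=0$ with $t=1$. Lemma 2(b) forces $\kappa=0$, so $\chi$ vanishes on $V$. Thus $V\subseteq V'$. By Lemma 1, $\dim V=|I_T|\ge\dim V'$. Hence $V=V'=U$, with basis $(f_e)_{e\in I_T}$.

**Step 3: separating the last message.** For $j\ge1$, let $\chi_j$ extract the coefficient of $f_{0j}^T$ in this basis. Let $D_j$ be the corresponding derivation with $D_j\theta=0$.

By the linearized system, $D_j$ kills all unprimed models up to level $T$, all $f_e$, and $v^0,\dots,v^{T-1}$. Since $V=V'$, it also kills all $f'_e$. Since the views agree, it kills $\theta'_0$ and the primed messages below level $T$.

Apply Lemma 2(c) to the primed instance, with $t=1$ and the constant vector $\kappa'_e=\chi_j(f'_e)$. We obtain

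$$\chi_j(f'_e)=0\quad\text{for every edge $e$ of level below }T.\tag{10}$$

Entries of $\kappa'$ at level $T$ do not affect earlier messages, so Lemma 2(a) gives $D_j\theta'=0$. Thus $D_j$ kills all primed models up to level $T$ as well.

Suppressing the level $T$, equality of the last messages reads

$$\sum_{l=1}^nE_{0l}\,a_l=\sum_{l=1}^nE'_{0l}\,a'_l.$$

Every summand is a joint eigenvector of the $\mathbb R$-linear operators $D_1,\dots,D_n$ on $\mathbb L^d$. On the left, the summands are nonzero, and their eigenvalue tuples are the $n$ standard basis vectors. On the right, the tuples are $(\chi_j(f'_{0l}))_j$.

Joint eigenspaces with different tuples are independent. Each of the $n$ left-hand tuples must therefore occur on the right, and so it occurs exactly once. After relabeling the primed clients,

$$E_{0l}\,a_l=E'_{0l}\,a'_l\qquad(l=1,\dots,n).\tag{11}$$

**Step 4: matching the models.** The map $a\mapsto e^{-\|a\|^2}a$ is not injective, so one more argument is needed. Fix $l$, and put $f=f_{0l}$ and $g=f_{0l}-f'_{0l}$. Eq. (11) gives $a'_l=e^ga_l$. Taking squared norms yields $g=(1-e^{2g})f$. If $g$ is not identically zero, then

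$$f=\frac{g}{1-e^{2g}}.\tag{12}$$

The function $z/(1-e^{2z})$ extends to a strictly negative analytic function on $\mathbb R$. By Step 2, $g$ is a combination of unprimed exponents plus a constant, so it extends analytically to $\Theta^m$. Hence Eq. (12) holds throughout the connected set $\Theta^m$.

But $f=0$ when all clients have the same secret, a contradiction. Thus $g=0$ and $a'_l=a_l$. The view determines $w_0^T$, so all level-$T$ models agree.

**Step 5: one permutation serves all levels.** Let $N\le T<T_*$, and label the primed clients so that the level-$T$ models agree. Apply Steps 1 and 2 with $T+1$ in place of $T$. Fix $l\ge1$, and let $D$ satisfy $D\theta=0$, with $\chi_D$ extracting the coefficient of $f_{0l}^T$.

By Eq. (10) and uniqueness of expansions in the $f_e$, the vector $\kappa'$ vanishes below level $T$. At level $T$ it equals $\kappa$, because the exponents agree there. Since $D$ kills $\Phi_{T-1}$, Lemma 2(a) gives $D\theta'=0$. For $j\ge1$, Eq. (4) now gives

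$$Dw_j^{T+1}=\begin{cases}-\gamma_{T+1}E_{0l}^TM_l^{T+1}a_l^T\ne0,&j=l,\\0,&j\ne l,\end{cases}$$

and the same formula holds with primes. The permutation that matches the models at level $T+1$ must therefore fix $l$. As $l$ was arbitrary, it is the identity.

**Step 6: matching the losses.** Suppose $T_*\ge N+r-1$. The models agree at levels $N,\dots,N+r-1$, so by Eq. (4) the loss gradients agree at $w_j^k$ for $N<k<N+r$. The difference $(\Delta y,\Delta h)$ between the two coefficient vectors of client $j$ therefore solves

$$\sum_{b=1}^s\Delta h_b\nabla Q_b(w_j^k)=\Delta y\qquad(N<k<N+r).\tag{13}$$

Consider this linear system at $E=0$. Given a solution, take $(\delta y_j,\delta h_j)=(\Delta y,\Delta h)$ and choose $\delta x_j$ so that $\delta w_j^N=0$. Eq. (13) then makes all $r$ variations $\delta w_j^N,\dots,\delta w_j^{N+r-1}$ vanish. At a point supplied by Assumption 1(b), the solution must be zero.

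By Lemma 1, Eq. (13) has only the zero solution at the true weights for almost every $\theta$. The losses thus agree almost everywhere on $\Omega$, and everywhere by continuity. ∎

### C.2 Completing the Proof

Take $T_*=N$ for the first statement and $T_*=N+r-1=mr-1$ for the second. Write $\Phi=\Phi_{T_*}$, and let $Z$ be the closed set on which its Jacobian has rank below $p$. By Lemma 2(a), $Z$ is null.

The area formula shows that $\Phi(Z)$ has zero $p$-dimensional Hausdorff measure. Since the Jacobian has full rank almost everywhere, a second application shows that $\Phi^{-1}(\Phi(Z))$ is null. Discard this set. For every remaining $\theta$, all indistinguishable instances lie outside $Z$.

Cover $\Theta^m\setminus Z$ by countably many open sets $O$, each with a coordinate projection $P$ such that $P\Phi|_O$ is an analytic diffeomorphism onto an open subset of $\mathbb R^p$. Define

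$$\psi=(P\Phi|_O)^{-1}\circ P\Phi\quad\text{on the open set }(P\Phi)^{-1}(P\Phi(O)).$$

Any $\theta'\in O$ with $\Phi(\theta')=\Phi(\theta)$ equals $\psi(\theta)$.

On each of the countably many components of this domain, the analytic map $\Phi\circ\psi-\Phi$ vanishes either identically or only on a null set. Discard all these null sets as well. Every remaining indistinguishable pair $(\theta,\theta')$ belongs to a family covered by Lemma 3, which gives equality of the models and, in the second case, of the losses. Once the losses and the level-$N$ models agree, all later models agree by Eq. (4). ∎

### C.3 Proof of Corollary 1

Take $\theta$ outside the discarded sets, with $T_*=mr-1$. Since $\Phi$ is Lipschitz as a function of the view on compact sets, it suffices to bound the coefficient error by a multiple of $\|\Phi(\theta')-\Phi(\theta)\|$.

If no such bound holds, some sequence in $\mathcal K$ violates it with constants tending to infinity. The coefficient errors are bounded, so a subsequence converges to a point $\theta^*$ with $\Phi(\theta^*)=\Phi(\theta)$. This point has the same losses as $\theta$ up to order, and $\theta^*\notin Z$. Near $\theta^*$, the coefficient error is therefore at most

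$$\|\theta'-\theta^*\|=O(\|\Phi(\theta')-\Phi(\theta^*)\|),$$

a contradiction. ∎

## Appendix D: Proof of Proposition 1

Suppose $s=0$, and choose $y=\nabla Q_0(x)$. Solo training stays at $x$, so the matrices $M^k$ commute and are positive definite. The variations satisfy

$$\delta w^k=M^k(\delta w^{k-1}+\tau_k\delta y).$$

If $\delta w^k=0$ and $l>k$, then $\delta w^l$ is a positive definite matrix times $\delta y$. Vanishing at two levels thus gives $\delta y=0$, and then $\delta x=0$.

For least squares, Assumption 1(a) is immediate. Use the coordinates $w^*=H^{-1}y$, $z=x-w^*$ and $H$. Solo training gives

$$w^k=w^*+\rho_k(H)z,\qquad\rho_k(\mu)=\prod_{l=1}^k(1+\tau_l\mu)^{-1}.$$

Take $z=(1,\dots,1)$ and $H=\operatorname{diag}(\mu_1,\dots,\mu_d)$ with distinct positive entries. Coordinate $i$ of $\delta w^k$ is

$$\rho_k(0)\,\delta w_i^*+\rho_k(\mu_i)\,\delta z_i+\rho_k'(\mu_i)\,\delta H_{ii}+\sum_{j\ne i}\frac{\rho_k(\mu_i)-\rho_k(\mu_j)}{\mu_i-\mu_j}\,\delta H_{ij}.\tag{14}$$

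Let $|S|=d+2$. The functions $\rho_k$, $k\in S$, have different decay orders, so they span a space of dimension $d+2$. For almost every $(\mu_1,\dots,\mu_d)$, the $d+2$ functionals

$$\rho(0),\qquad\rho(\mu_i),\qquad\rho'(\mu_i),\qquad\rho(\mu_j)\quad(j\ne i)$$

are independent on this space. Indeed, the kernel of the first has dimension $d+1\ge2$, so it contains two functions with nonzero Wronskian. A generic $\mu_i$ therefore imposes two further conditions, and each remaining generic $\mu_j$ imposes one.

Choose the $\mu_j$ so that this holds for every $i$. If Eq. (14) vanishes for all $k\in S$, then $\delta w_i^*$, $\delta H_{ii}$ and all $\delta H_{ij}$ vanish, and hence so does $\delta z_i$. ∎

## Appendix E: Proof of Theorem 3

For $W=(w_1,\dots,w_n)$, define

$$G_W(z)=\sum_{j=1}^nA'(\|z-w_j\|^2)(w_j-z).$$

We first show that $G_W$ determines $W$ up to order, by a Fourier argument familiar from the Pompeiu problem.

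Put $\varphi(z)=A(\|z\|^2)$. Since $0\le A(t)\le A'(0)t$, this is a tempered distribution. It is not a polynomial, for otherwise $A$ would be a polynomial of at most linear growth, and hence linear. Thus $\widehat\varphi$ is not supported at the origin. By rotation invariance, its support contains a sphere of some radius $\rho>0$.

Suppose $G_W=G_{W'}$ for two different multisets. Write the difference of their counting measures as $\nu=\sum_lc_l\delta_{q_l}$, with distinct points $q_l$ and nonzero $c_l$. Then $\nu*\nabla\varphi=0$, so $\widehat\nu$ vanishes on that sphere.

Since $d\ge2$, we can choose orthonormal vectors $e_1,e_2$ such that the numbers $\langle e_2,q_l\rangle$ are distinct. The entire function $\beta\mapsto\widehat\nu(\rho\cos\beta\,e_1+\rho\sin\beta\,e_2)$ vanishes on the real line, and hence everywhere. At $\beta=\mathrm it$, this gives

$$\sum_lc_l\,e^{-\mathrm i\rho\cosh t\,\langle e_1,q_l\rangle}\,e^{\rho\sinh t\,\langle e_2,q_l\rangle}=0.$$

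One term dominates as $t\to\infty$, a contradiction.

Now consider pairs $(W,W')$ whose models have norm at most $R$ and satisfy $\min_\pi\max_j\|w_j-w'_{\pi(j)}\|\ge\varepsilon$. They form a compact set, and each pair is separated by some $z$. By continuity, there are $z_1,\dots,z_L$ and $\eta>0$ such that every such pair satisfies

$$\max_l\|G_W(z_l)-G_{W'}(z_l)\|\ge5\eta.\tag{15}$$

While the observer uploads these points, Eqs. (1) and (2) show that each other model moves by at most

$$\bar\alpha\Big(nA'(0)\big(2R+\max_l\|z_l\|\big)+R/\lambda\Big)$$

per round. Write $W^l=(w_1^l,\dots,w_n^l)$. By uniform continuity, a small enough $\bar\alpha$ makes each normalized reply

$$\frac{u_0^{k+l}-z_l}{\alpha_{k+l}}=G_{W^{k+l-1}}(z_l)$$

lie within $\eta$ of $G_{W^k}(z_l)$. With the permitted errors, it lies within $2\eta$.

The observer outputs any tuple of models of norm at most $R$ that fits all normalized replies within $2\eta$. Such a tuple exists, since $W^k$ is one. By Eq. (15), it is within $\varepsilon$ of $W^k$ up to order. ∎
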